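\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\ZZ{{\mathbb Z}}
\def\QQ{{\mathbb Q}}
\def\tO{\widetilde O}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{hypothesis}{Pair Hypothesis}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{How Much Does an Exact Feature Attribution Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known reductions obtain a Banzhaf value from two expected values of a model, and a SHAP score from a number of expected values that is linear in the number $n$ of features. We show that this gap is inherent under a weak hardness hypothesis, and we determine the cost of every explicitly given power index. On ordered weighted decision diagrams of size $s$ with $b$-bit numbers, an exact index takes time $s\cdot b\cdot w$, where $w$ is the cut rank of its distribution over coalitions. This is tight up to a factor $n^{\eps}$ and an additive polynomial in $n$. The upper bound is unconditional. The lower bound applies to all algorithms, and its hypothesis follows from the moderate-dimension Orthogonal Vectors conjecture. For ordered binary decision diagrams under the uniform distribution we obtain a trichotomy: a semivalue costs $s$, $sn$ or $sn^2$, with Banzhaf in the second class and SHAP in the third. The characterization by cut rank extends to interaction indices of any order.
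\end{abstract}

\section{Introduction}

\paragraph{Feature attribution methods.}
A feature attribution method explains a prediction by giving a score to each feature. The best known score is SHAP \cite{LL17}. The Banzhaf value is a common alternative, and one argument for it is that its known algorithms are faster \cite{KMMSW22}. The distinction between polynomial time and \#P-hardness cannot confirm this argument, because the two scores are polynomially equivalent \cite{BCM25}. In this paper we compare attribution methods by their optimal running times.

\paragraph{Power indices.}
We use the setting of Barcel\'o, Cominetti and Morgado \cite{BCM25}. The features $Y_1,\ldots,Y_n$ are independent and have finite domains, $F$ is a model, and $e$ is the instance to be explained. For $S\subseteq N=\{1,\ldots,n\}$, let $\EE[F|S]$ be the expectation of $F$ when the features in $S$ are fixed to their values in $e$. A distribution $Q$ on the subsets of $N\setminus\{a\}$ defines the \emph{power index}
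$$I(a;F)=\sum_{S\subseteq N\setminus\{a\}}Q(S)\,\big(\EE[F|S\cup\{a\}]-\EE[F|S]\big).$$
The index is \emph{simple} if $Q(S)=q_{|S|}$, and \emph{Bernoulli} if features join $S$ independently. It is a \emph{semivalue} \cite{DNW81} if there is a probability measure $\mu$ on $[0,1]$, the same for all $n$, with
$$q_k=\int\theta^k(1-\theta)^{n-1-k}\,d\mu(\theta).$$
Lebesgue measure gives the Shapley value, that is, the SHAP score. The point masses at $0$, $\frac12$ and $1$ give the dictatorial, Banzhaf and marginal values.

\paragraph{Previous results.}
Van den Broeck et al.\ \cite{VLSS22} proved that SHAP scores and expected values are polynomially equivalent. Arenas et al.\ \cite{ABBM23} gave a polynomial-time algorithm for deterministic and decomposable circuits, which include ordered binary decision diagrams (OBDDs). Barcel\'o et al.\ \cite{BCM25} extended the equivalence to all simple indices with $q_0>0$. Their reductions use $2n$ expected values for a simple index, but only two for a Bernoulli index. For SHAP, Gaussian quadrature of Owen's integral \cite{Owen72} halves the number of evaluations; see \cite{MRSMC26}. Other algorithms write the coalition weights as a tensor train and contract it with the model \cite{Ball22,MBK25}.

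Uribarri and Matakos \cite{UM26} prove lower bounds for exact methods that see the model only through values of coalitions. Such bounds do not apply to an algorithm that reads the description of a tractable model.

\paragraph{Context.}
These results leave two questions open:
\begin{itemize}
\item On a class of models with easy expected values, is SHAP more expensive than Banzhaf, or have we missed a better algorithm?
\item Which property of $Q$ determines the cost of a power index?
\end{itemize}
We answer both for ordered decision diagrams. Unconditional lower bounds of this strength are out of reach of current methods, so we use a hypothesis. An instance of the \emph{pair problem} consists of $0/1$ matrices $A_{i,t}$ and $B_{j,t}$ of order $d$, for $1\le i,j\le R$ and $1\le t\le d$. The task is to compute
\begin{equation}\label{eq:pair}
\Theta=\sum_{i,j=1}^R\tr\big(A_{i,1}B_{j,1}\cdots A_{i,d}B_{j,d}\big).
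\end{equation}

\begin{hypothesis}
There is no $\delta>0$ such that all instances with $d\le R^\delta$ can be solved in time $O(R^{2-\delta})$.
\end{hypothesis}

The pair problem is a counting version of the satisfying-pair problem for branching programs \cite{AHVW16,CGLRR19}. As we recall in Section~\ref{sec:trace}, the hypothesis follows from either of two statements:
\begin{itemize}
\item the moderate-dimension Orthogonal Vectors conjecture \cite{GIKW17};
\item for no $\delta>0$ can the satisfying assignments of branching programs with $\nu$ variables and size $2^{o(\nu)}$ be counted in time $O(2^{(1-\delta)\nu})$.
\end{itemize}
Branching programs of that size simulate all polynomial-size formulas, and all circuits with $\nu^{1.99}$ gates \cite{Will25}. We do not assume the Exponential Time Hypothesis or its strong form. Both are contradicted by the subexponential algorithms announced in 2026 for formulas of fixed clause width; see \cite{KPSXZ26,MIT26}. To our knowledge, neither statement above has been refuted.

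\paragraph{Results on general power indices.}
Cut the list of features after position $t$, and arrange the numbers $Q(S)$ in a matrix whose rows and columns are indexed by the two parts of $S$. The \emph{cut rank} $w$ of the index is the largest rank of these matrices. Our models are \emph{ordered weighted diagrams}, which include OBDDs, tensor trains, and weighted automata on words of a fixed length. Let $s$ be the size of the input, and let $b$ bound the length of the numbers involved. We prove the following for every index whose weights are explicit in the sense of Section~\ref{sec:general}, and for every $\eps>0$.
\begin{itemize}
\item \emph{Upper bound:} the index can be computed exactly in time $\tO(s\,b\,w^{1+\eps})+n^{O(1)}$ (Theorem~\ref{th:upper}).
\item \emph{Lower bound:} under the Pair Hypothesis, it cannot be computed in time $\tO(s\,b\,w\,n^{-\eps})+n^{O(1)}$ (Theorem~\ref{th:lower}).
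\end{itemize}
Expected values obey the same bounds with $w=1$. Thus an index of cut rank $w$ costs as much as $w$ expected values. The indices with $w=1$ are exactly the Bernoulli indices, while SHAP has $w=\lceil n/2\rceil$.

\paragraph{Results on simple power indices.}
For simple indices with $w\ge n^{\Omega(1)}$, the lower bound already holds for Boolean OBDDs (Theorem~\ref{th:simple}). For semivalues we may also fix the data distribution to be uniform, and then only three costs occur (Theorem~\ref{th:tri}):
\begin{center}
\begin{tabular}{lll}
\toprule
Support of $\mu$ & Examples & Time\\
\midrule
$\{1\}$ & marginal & $s$\\
any other finite set & Banzhaf, binomial, dictatorial & $s\,n$\\
infinite & Shapley, Beta Shapley \cite{KZ22} & $s\,n^2$\\
\bottomrule
\end{tabular}
\end{center}
The table holds for every class of models between OBDDs and deterministic and decomposable circuits. On these classes, the reductions of \cite{VLSS22,BCM25} therefore give essentially optimal algorithms for SHAP and Banzhaf.

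\paragraph{Results on interaction power indices.}
The same bounds hold for the interaction index of a set $A$ of features (Theorem~\ref{th:inter}). The cost depends on $A$ only through the cut rank of the coalition distribution.

\paragraph{Organization of the paper.}
Section~\ref{sec:trace} contains the reduction behind all the lower bounds. It turns the pair problem into the trace of a sparse linear map, and then reads many diagonal entries of this map from a single number. Sections~\ref{sec:general}, \ref{sec:simple} and~\ref{sec:inter} treat general, cardinality-based and interaction indices. Section~\ref{sec:final} discusses what remains open.

\paragraph{Notations.}
Running times refer to a random access machine with words of logarithmic length, and $\tO$ hides polylogarithmic factors. Logarithms are in base $2$. We write $\langle H,W\rangle=\sum_{i,j}H_{ij}W_{ij}=\tr(WH^{\top})$. In asymptotic arguments, instances are taken to be large enough. All reductions are deterministic. If the hypothesis is assumed for randomized algorithms, the lower bounds apply to them too.

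\section{Traces of networks}
\label{sec:trace}

A \emph{network} of depth $\ell$ is a directed multigraph with layers $0,\ldots,\ell$, in which every edge goes from one layer to the next and every node has at most two outgoing edges. Its \emph{size} is its number of nodes. The first layer holds the \emph{inputs} and the last one the \emph{outputs}. We identify a network with the matrix that counts the paths from each input to each output. The entries of this matrix are at most $2^\ell$, and concatenating networks multiplies their matrices.

\begin{lemma}\label{le:binary}
Let $z\ge2$ and $\lambda\ge1$. Consider a matrix with entries in $\{0,\ldots,2^\lambda-1\}$ that has at most $z$ rows, $z$ columns and $z$ nonzero entries. It is the matrix of a network of depth $\lceil\log z\rceil+\lambda+1$ with at most $2z$ nodes per layer, which can be built in time $\tO(z\lambda)$.
\end{lemma}

\begin{proof}
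In the first $\lceil\log z\rceil$ steps, binary trees lead from each row to one node for each of its nonzero entries. In the next $\lambda$ steps each entry has two nodes per layer. Their path counts start at $(x,y)=(1,0)$ and evolve as $(x,y)\mapsto(x,\,2y+\beta x)$, where $\beta$ runs over the bits of the entry, most significant first. This needs at most two edges out of each node, and ends with $y$ equal to the entry. One last edge joins that node to its column.
\end{proof}

\subsection{From pairs to traces}

\noindent{\sc Remark.}
The two implications stated in the introduction are standard. Given vectors $u_i,v_j\in\{0,1\}^d$, let $A_{i,t}$ have first row $(1-u_{it},u_{it},0,\ldots,0)$ and let $B_{j,t}$ have first column $(1,1-v_{jt},0,\ldots,0)^\top$, with zeros elsewhere. The trace in \eqref{eq:pair} is $\prod_t(1-u_{it}v_{jt})$, so $\Theta$ counts orthogonal pairs.

Given a branching program with $d$ nodes, let $i$ and $j$ range over the $R=2^{\nu/2}$ assignments to the two halves of the variables. Let $A_{i,t}$ advance every node that reads the first half and fix the other nodes, and define $B_{j,t}$ likewise for the second half. Finally, replace $B_{j,d}$ by the matrix with a single $1$, leading from the accepting node to the start. Then $\Theta$ counts satisfying assignments.\qed

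\medskip
The trace of a square network of size $\sigma$ can be found with $O(\sigma^2)$ additions, one input at a time. The next lemma shows that this is nearly optimal. Related bounds for cycles in sparse graphs were derived from clique hypotheses in \cite{LVW18}.

The proof uses two known tools. Behrend's average-free sets \cite{Beh46} let one linear equation force many choices to agree; they serve this purpose in the lower bound for Subset Sum of \cite{ABHS19}. The orthogonality of shift and phase matrices, which underlies superdense coding \cite{BW92}, lets one trace test two such equations at once.

\begin{lemma}\label{le:trace}
Assume the Pair Hypothesis. There is no $\gamma>0$ such that the trace of every square network of size at most $\sigma$ and depth at most $\sigma^\gamma$ can be computed in time $O(\sigma^{2-\gamma})$.
\end{lemma}

\begin{proof}
Suppose that some $\gamma\in(0,1)$ has this property. Choose an integer $k\ge3$, and then $0<\delta\le\gamma/2$, so that
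\begin{equation}\label{eq:const}
(k+5)\Big(\delta+\frac1{k-2}\Big)<1+\frac\gamma4.
\end{equation}
Consider an instance of the pair problem with $d\le R^\delta$.

\smallskip
\emph{Step 1: labels.} Let $h=\lceil(kR)^{1/(k-2)}\rceil$. The squared norm takes at most $kh^2$ values on $\{0,\ldots,h-1\}^k$, so by enumeration we find $R$ distinct points $v_1,\ldots,v_R$ of this grid with the same norm. Take a prime $p$ with $2dh<p\le4dh$, and let $\Gamma=\ZZ_p^k$. Then
\begin{equation}\label{eq:behrend}
v_{i_1}+\cdots+v_{i_{2d}}=2d\,v_i\ \text{ in }\Gamma\quad\Longrightarrow\quad i_1=\cdots=i_{2d}=i.
\end{equation}
Indeed, both sides have coordinates in $[0,p)$, so the equation holds over $\ZZ$. A point of a sphere is an average of points of that sphere only if they all equal it.

\smallskip
\emph{Step 2: a trace formula.} Let $\zeta$ be a primitive $p$-th root of unity, and let $(\mathbf e_y)_{y\in\Gamma}$ be the standard basis of $\mathbb C^\Gamma$. For $u,v\in\Gamma$ define
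$$X_v\mathbf e_y=\mathbf e_{y+v},\qquad Z_u\mathbf e_y=\zeta^{u\cdot y}\mathbf e_y.$$
We have $Z_uX_v=\zeta^{u\cdot v}X_vZ_u$, and $\tr(X_vZ_u)=0$ unless $u=v=0$. Let $A_{i,0}=B_{j,0}=\mathrm{Id}$, and for $0\le t\le d$ put
\begin{align*}
\mathcal A_t&=\sum_iA_{i,t}\otimes X_{v_i}, &\mathcal A_*&=\sum_i\mathrm{Id}\otimes X_{-2dv_i},\\
\mathcal B_t&=\sum_jB_{j,t}\otimes Z_{v_j}, &\mathcal B_*&=\sum_j\mathrm{Id}\otimes Z_{-2dv_j}.
\end{align*}
We claim that
\begin{equation}\label{eq:weyl}
\mathcal M=(\mathcal A_1\mathcal B_1\cdots\mathcal A_d\mathcal B_d)\,\mathcal B_*\,(\mathcal B_0\mathcal A_0)^d\,\mathcal A_*
\qquad\text{satisfies}\qquad\tr\mathcal M=|\Gamma|\,\Theta.
\end{equation}
Expand the product. In each term, the second tensor factor is a scalar multiple of $X_vZ_u$, where $v$ is the sum of the subscripts of the $X$'s and $u$ is the sum of those of the $Z$'s. The term has trace zero unless $u=v=0$. In that case \eqref{eq:behrend} shows that all factors $\mathcal A$ use one index $i$ and all factors $\mathcal B$ use one index $j$. Write $X=X_{v_i}$, $Z=Z_{v_j}$ and $ZX=\eta XZ$. The second tensor factor is then
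$$(XZ)^dZ^{-2d}(ZX)^dX^{-2d}
=\big(\eta^{\binom d2}X^dZ^d\big)\,Z^{-2d}\,\big(\eta^{-\binom d2}Z^dX^d\big)\,X^{-2d}=\mathrm{Id},$$
and the first one is $A_{i,1}B_{j,1}\cdots A_{i,d}B_{j,d}$. This proves \eqref{eq:weyl}.

\smallskip
\emph{Step 3: sparse factors.} The Fourier matrix $\Phi=(\zeta^{x\cdot y})_{x,y\in\Gamma}$ satisfies $|\Gamma|X_v=\overline\Phi Z_v\Phi$. Hence
$$|\Gamma|\,\mathcal A_t=(\mathrm{Id}\otimes\overline\Phi)\Big(\sum_iA_{i,t}\otimes Z_{v_i}\Big)(\mathrm{Id}\otimes\Phi),$$
and similarly for $\mathcal A_*$. The middle matrix, like each matrix $\mathcal B$, has at most $d<p$ entries per row. Each of $\Phi$ and $\overline\Phi$ is a product of $k$ matrices, one for each coordinate, with $p$ entries per row. Thus $|\Gamma|^{2d+1}\mathcal M$ is a product of $O(d)$ matrices of order $dp^k$, each with at most $p$ entries per row.

Every entry is a sum of at most $R$ powers of $\zeta$. We keep it as the corresponding element of $\ZZ[\xi]/(\xi^p-1)$, which has coefficients in $\{0,\ldots,R\}$. All entries are obtained from $O(d^3)$ Fourier transforms over this ring. By the factorization of $\Phi$, each transform takes time $\tO(p^{k+2})$.

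\smallskip
\emph{Step 4: networks.} Write the product of these matrices over $\ZZ[\xi]/(\xi^p-1)$ as $\sum_{c=0}^{p-1}M_c\,\xi^c$, and let $\tau_c=\tr M_c$. By \eqref{eq:weyl}, $\sum_c\tau_c\zeta^c$ is the integer $|\Gamma|^{2d+2}\Theta$. The minimal polynomial of $\zeta$ is $1+\xi+\cdots+\xi^{p-1}$, so
$$|\Gamma|^{2d+2}\,\Theta=\tau_0-\tau_1.$$
Substitute for $\xi$ the cyclic permutation matrix $P$ of order $p$. Each factor becomes a matrix with at most $dp^{k+3}$ nonzero entries, all in $\{1,\ldots,R\}$. The product has trace $p\tau_0$, and with one more factor $\mathrm{Id}\otimes P^{-1}$ it has trace $p\tau_1$.

Lemma~\ref{le:binary} turns these two products into networks of depth $\tO(d)$. Their size, and the time for the whole construction, are $\tO(p^{k+5})$. Since $p=O(R^{\delta+1/(k-2)})$, by \eqref{eq:const} this is at most $\sigma=R^{1+\gamma/4}$. The depth is at most $\sigma^\gamma$. We therefore obtain $\Theta$ in time $O(\sigma^{2-\gamma})\le O(R^{2-\delta})$, contrary to the hypothesis.
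\end{proof}

\subsection{From traces to weighted sums}

On the models that we construct later, a power index will have the form $\langle H,W\rangle$. The matrix $W$ is determined by the model, while $H$ is a nonsingular matrix determined by the index. We have no control over $H$, and the next lemma needs none. If $H$ has order $w$ and we may use numbers of $L$ bits, then one such value yields the sum of almost $wL$ diagonal entries of a network.

The factor $w$ comes from inverting $H$, a device used in counting reductions such as \cite{CLN18}. The factor $L$ comes from making the same integers select a different block of the network modulo each of many primes.

\begin{lemma}\label{le:engine}
Assume the Pair Hypothesis and let $0<\eps<1$. For all large $n$, let $H=H(n)$ be a nonsingular rational matrix of order $w=w(n)$, and let $L=L(n)$ be an integer with $n/10\le L\le n^{O(1)}$. Suppose that both are computable in time $n^{O(1)}$. Consider inputs that consist of $n$ and
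\begin{itemize}
\item a network $M$ of size $\sigma$ and depth at most $n^{\eps/4}$, with $r\le wL$ inputs and $r$ outputs;
\item a $w\times r$ matrix $U$ and an $r\times w$ matrix $V$, with entries in $\{0,\ldots,2^L-1\}$.
\end{itemize}
Then $\langle H,UMV\rangle$ cannot be computed in time $\tO(\sigma\,w\,L\,n^{-\eps})+n^{O(1)}$.
\end{lemma}

\begin{proof}
Suppose that it can. After scaling, $H$ is an integer matrix. Let $\alpha>0$ be a small constant and let $\gamma=\alpha\eps/4$. We compute the trace of a square network $M_0$ of size at most $\sigma$ and depth at most $\sigma^\gamma$. Set
$$n=\lceil\sigma^\alpha\rceil,\qquad g=\lceil Ln^{-\eps/2}\rceil,\qquad r=wg,\qquad\beta=\lceil2n^{\eps/4}\rceil.$$
The depth of $M_0$ is at most $n^{\eps/4}$, so $\tr M_0\le\sigma\,2^{n^{\eps/4}}<2^\beta$.

Let $p_1,\ldots,p_g$ be the smallest primes that do not divide $\det H$. They are at most $n^{O(1)}$, so the product $\Pi=\prod_jp_j^\beta$ satisfies
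$$\log\Pi=O(g\beta\log n)=O(Ln^{-\eps/4}\log n)\le L.$$
Divide $\{1,\ldots,r\}$ into $g$ blocks of length $w$. Let $E_j$ be the $r\times w$ matrix that is the identity on block $j$ and zero elsewhere. The Chinese remainder theorem gives, in time $n^{O(1)}$, matrices $U$ and $V$ with entries in $\{0,\ldots,\Pi-1\}$ such that
$$U\equiv E_j^\top,\qquad V\equiv E_j(H^\top)^{-1}\pmod{p_j^\beta}\qquad(j=1,\ldots,g).$$
For every integer matrix $M$ of order $r$ we then have
\begin{equation}\label{eq:crt}
\langle H,UMV\rangle=\tr(UMVH^\top)\equiv\tr(E_j^\top ME_j)\pmod{p_j^\beta}.
\end{equation}
If $M$ is a principal submatrix of $M_0$, the trace on the right lies in $[0,2^\beta)$ and is determined by its residue. So the single number $\langle H,UMV\rangle$ gives the traces of all $g$ diagonal blocks of $M$, and hence $\tr M$.

Add isolated inputs and outputs to $M_0$ until its order is a multiple of $r$. Its diagonal is then partitioned by at most $\lceil\sigma/r\rceil$ principal submatrices of order $r$. Each is a network, obtained by deleting the other inputs and outputs. Choose $\alpha$ so small that $r$ and all the terms $n^{O(1)}$ above are at most $\sigma$. The total time is
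$$O\Big(\frac{\sigma\,n^{\eps/2}}{wL}\Big)\cdot\tO\big(\sigma\,wL\,n^{-\eps}\big)=\tO(\sigma^2n^{-\eps/2})=\tO(\sigma^{2-2\gamma}),$$
which contradicts Lemma~\ref{le:trace}.
\end{proof}

\section{General power indices}
\label{sec:general}

An \emph{ordered weighted diagram} is a directed acyclic multigraph with a source and a sink. Each edge has an integer weight, and may also carry one test ``$\omega_i=x$''. The indices of the tested features increase strictly along every path. The value $F(\omega)$ is the sum, over all paths from source to sink whose tests are passed by $\omega$, of the product of the weights on the path.

An input consists of a diagram, an instance $e$ and a rational product distribution. Its total length is denoted by $s$. Let $D_i$ be the least common denominator of the probabilities of $Y_i$. The input has \emph{precision} $b$ if $\prod_iD_i\le2^b$ and $|F(\omega)|\le2^b$ for all $\omega$. Throughout, $b=b(n)$ is any integer function, computable in time $n^{O(1)}$, with $2n\le b\le n^{O(1)}$.

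We treat all quantities of the form
$$J_c(F)=\sum_{S\subseteq N}c(S)\,\EE[F|S],$$
where, for each $n$, the coefficients $c(S)\in[-1,1]$ are rational and not all zero. For $0\le t\le n$, the $t$-th \emph{cut matrix} of $c$ has entries $c(S\cup T)$, with rows $S\subseteq\{1,\ldots,t\}$ and columns $T\subseteq\{t+1,\ldots,n\}$. The \emph{cut rank} $w$ is the largest rank of a cut matrix. (Katar \cite{Kat26} studies these ranks for the game being explained. Here they belong to the attribution method.)

We call $c$ \emph{explicit} if in time $n^{O(1)}$ one can compute a common denominator $D$ of its values, and rational matrices $C_i^0,C_i^1$ such that
\begin{equation}\label{eq:tt}
c(S)=C_1^{x_1}C_2^{x_2}\cdots C_n^{x_n},\qquad\text{where $x$ is the indicator vector of $S$}.
\end{equation}
The first factor is a row and the last one is a column. The same definitions apply to a distribution $Q$, on the features other than $a$.

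The expected value is $J_c$ for the indicator $c$ of the empty set, and it has cut rank $1$. The index $I(a;F)$ is $J_c$ for $c(S\cup\{a\})=Q(S)$ and $c(S)=-Q(S)$. The cut matrices of this $c$ are Kronecker products of those of $Q$ with the vector $(-1,1)$, so $c$ and $Q$ have the same cut rank. If $Q$ is explicit then so is $c$: insert $C_a^0=-\mathrm{Id}$ and $C_a^1=\mathrm{Id}$.

\subsection{From cut rank to algorithms}

We start with a standard fact about factorizations \cite{Nis91,OT10}.

\begin{lemma}\label{le:min}
Let $c$ be explicit, with cut rank $w$. In time $n^{O(1)}$ one can find a nonsingular $w\times w$ submatrix of a cut matrix, and a factorization \eqref{eq:tt} whose matrices have at most $w$ rows and columns.
\end{lemma}

\begin{proof}
For each $t$, find prefixes $x_1\cdots x_t$ whose products $C_1^{x_1}\cdots C_t^{x_t}$ form a basis for the span of all such products. They can be chosen among the one-bit extensions of the prefixes found for $t-1$. Do the same for suffixes. These prefixes and suffixes index a submatrix with the same rank as the $t$-th cut matrix. Extract from it a maximal nonsingular submatrix $H_t$, with row set $\mathcal R_t$ and column set $\mathcal C_t$.

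The row of any prefix $x$ of length $t$ satisfies $c(x,\cdot)=c(x,\mathcal C_t)\,H_t^{-1}\,c(\mathcal R_t,\cdot)$. For $\beta\in\{0,1\}$ put $\widehat C_t^{\,\beta}=c(\mathcal R_{t-1}\beta,\mathcal C_t)\,H_t^{-1}$, where $\beta$ is appended to every prefix in $\mathcal R_{t-1}$. Applying the identity for $t=1,\ldots,n$ gives $c(S)=\widehat C_1^{x_1}\cdots\widehat C_n^{x_n}H_n$, and $H_n$ is a scalar.
\end{proof}

The formula for $\widehat C_t^{\,\beta}$ also shows that a factorization of polynomial length exists whenever $w$ and $\log D$ are polynomially bounded. For such indices, explicitness is only a uniformity condition.

We now contract \eqref{eq:tt} with the model, as in \cite{Ball22,MBK25}. Done one edge at a time, this takes $w^2$ operations per edge. To meet the lower bound we use a theorem of Lotti and Romani \cite{LR83}: for every $\eps>0$ there is a $k$ such that a $w^k\times w$ matrix and a $w\times w$ matrix can be multiplied with $O(w^{k+1+\eps})$ arithmetic operations. The algorithm iterates a fixed bilinear identity with rational coefficients, so it works modulo all but finitely many primes. It follows that $z$ vectors can be multiplied by one $w\times w$ matrix with $O(zw^{1+\eps})+w^{O(1)}$ operations.

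\begin{theorem}\label{th:upper}
Let $c$ be explicit, with cut rank $w$ and $D\le2^b$, and let $\eps>0$. On ordered weighted diagrams of precision $b$, the value $J_c(F)$ can be computed in time $\tO(s\,b\,w^{1+\eps})+n^{O(1)}$.
\end{theorem}

\begin{proof}
Use the factorization of Lemma~\ref{le:min}. The number $D\prod_iD_i\cdot J_c(F)$ is an integer of absolute value at most $2^{4b}$. It is enough to compute it modulo $4b+2$ primes that divide none of the denominators involved, and such primes can be chosen with $O(\log n)$ bits. Reducing the input modulo one of them takes time $\tO(s)$. Fix one of these primes.

Consider a path from source to sink. By independence and \eqref{eq:tt}, its contribution to $J_c(F)$ is its weight times $K_1\cdots K_n$, where
$$K_i=\begin{cases}
\PP(Y_i=x)\,C_i^0+\mathbf 1[e_i=x]\,C_i^1&\text{if the path tests $\omega_i=x$,}\\
C_i^0+C_i^1&\text{if it does not test feature $i$.}
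\end{cases}$$
Discard the nodes that lie on no such path. Let the level $\ell(v)$ be the largest feature tested on a path from the source to $v$, or $0$ if there is none, and redefine the level of the sink to be $n$. Along any path, the intervals $(\ell(u),\ell(v)]$ of its edges $(u,v)$ partition $N$, and each tested feature lies in the interval of the edge that tests it.

Give an edge $f$ the matrix $K_f$, the product of the $K_i$ over its interval. Define row vectors by $y_{\rm source}=1$ and
$$y_v=\sum_{f=(u,v)}\mathrm{weight}(f)\,y_uK_f.$$
Then $y_{\rm sink}=J_c(F)$.

If $\ell(u)=\ell(v)$, then $K_f$ is the identity. Otherwise $K_f$ is a linear combination of at most two matrices that depend only on $\ell(u)$, $\ell(v)$ and the tested feature, if any. There are $O(n^3)$ such matrices, and we compute them in advance.

Process the levels in increasing order. At each level, first handle the edges that arrive from lower levels, with one batch of vector--matrix products for each precomputed matrix. Then handle the edges inside the level in topological order, with $O(w)$ operations each. There are $O(n^3)$ batches, containing $O(s)$ vectors in total. Hence each prime takes $O(sw^{1+\eps})+n^{O(1)}$ operations.
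\end{proof}

\subsection{From cut rank to lower bounds}

The lower bound needs only one nonsingular submatrix. By Lemma~\ref{le:min}, it applies to every explicit $c$, with $w$ equal to the cut rank.

\begin{theorem}\label{th:lower}
Assume the Pair Hypothesis. Suppose that a nonsingular submatrix of order $w=w(n)$ of a cut matrix of $c$, with its row and column indices, can be found in time $n^{O(1)}$. Then there is no $\eps>0$ such that $J_c(F)$ can be computed in time
$$\tO(s\,b\,w\,n^{-\eps})+n^{O(1)}$$
on ordered weighted diagrams of precision $b$. This holds even for uniformly distributed Boolean features.
\end{theorem}

\begin{proof}
We may assume $\eps<1$. Let the submatrix belong to cut $t$, with rows $S_1,\ldots,S_w$ and columns $T_1,\ldots,T_w$. Take $e=(1,\ldots,1)$, and for $T\subseteq N$ let
$$f_T(\omega)=\prod_{i\in T}(2\omega_i-1)\prod_{i\notin T}(1-\omega_i).$$
The factor $2\omega_i-1$ equals $1$ at $e$ and has mean $0$. The factor $1-\omega_i$ vanishes at $e$ and has mean $\frac12$. Hence $\EE[f_T|S]$ is $2^{|T|-n}$ if $S=T$, and is $0$ otherwise. The matrix
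$$H_{ij}=J_c(f_{S_i\cup T_j})=2^{|S_i|+|T_j|-n}\,c(S_i\cup T_j)$$
is the given submatrix with rescaled rows and columns, so it is nonsingular.

Let $L=\lceil b/4\rceil$, and let $U,M,V$ be as in Lemma~\ref{le:engine}. The model
$$F=\sum_{i,j}(UMV)_{ij}\,f_{S_i\cup T_j}\qquad\text{satisfies}\qquad J_c(F)=\langle H,UMV\rangle.$$
It has the following diagram. There are $w$ chains leaving the source, and chain $i$ computes the factors for features $1,\ldots,t$ that are prescribed by $S_i$. Edges weighted by $U$ join the ends of these chains to the inputs of $M$. The edges of $M$ have weight $1$ and no tests. Edges weighted by $V$ join its outputs to $w$ further chains, which compute the factors prescribed by the $T_j$ and end at the sink.

This input has length $s=\tO(\sigma)+n^{O(1)}$ and can be built within that time. It has precision $b$, because $\prod_iD_i=2^n$ and $|F|\le w^2r^2\,2^{2L+n^{\eps/4}}\le2^b$. An algorithm with the stated running time would therefore contradict Lemma~\ref{le:engine}.
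\end{proof}

\noindent{\sc Remark.}
The factor $w$ does not come from the length of the numbers. Let $c$ be as in Theorem~\ref{th:upper}. If $J_c(F)$ could be computed modulo a given prime of $O(\log n)$ bits in time $\tO(swn^{-\eps})+n^{O(1)}$, then Chinese remaindering would contradict Theorem~\ref{th:lower}.\qed

\begin{example}\label{ex:ranks}\
\begin{itemize}
\item[(a)] \underline{\em Bernoulli indices}: A distribution has cut rank $1$ if and only if it factors across every cut, that is, if and only if it is Bernoulli. These indices cost $sb$, like expected values.
\item[(b)] \underline{\em Simple indices}: If the $q_k$ are computable in time $n^{O(1)}$, then $Q$ is explicit, since matrices of order $n$ can keep track of $|S|$. Deleting repeated rows and columns shows that $w$ is the largest rank of a Hankel matrix $(q_{i+j})_{0\le i\le t,\,0\le j\le t'}$ with $t+t'=n-1$.
\item[(c)] \underline{\em Shapley value}: These Hankel matrices represent the form $\int_0^1fg$ on polynomials of degrees at most $t$ and $t'$. Their rank is $\min(t,t')+1$, so $w=\lceil n/2\rceil$.
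\item[(d)] \underline{\em Coalitions of one size}: If $Q$ is uniform on the sets of size $k\le(n-1)/2$, then $w=k+1$. Thus every overhead $n^\alpha$, with $\alpha\in[0,1]$ rational, occurs for some simple index.
\item[(e)] \underline{\em Owen value} \cite{Owen77}: Let the groups be the pairs $\{i,i+\lfloor n/2\rfloor\}$, with one singleton if $n$ is odd. A pair that avoids $a$ is never split, and every union of such pairs has positive probability. The middle cut matrix thus contains a nonsingular diagonal matrix of order $n^k$, for each fixed $k$ and all large $n$. Theorem~\ref{th:lower} excludes every running time $\tO(s)\,n^{O(1)}$.\qed
\end{itemize}
\end{example}

\section{Cardinality-based indices}
\label{sec:simple}

The diagrams in Theorem~\ref{th:lower} have weights and edges without tests. For simple indices we can remove both.

Let $\mathrm{Pol}_t$ be the space of polynomials in $\theta$ of degree at most $t$. Define a linear functional on $\mathrm{Pol}_{n-1}$ by $\Lambda\big(\theta^k(1-\theta)^{n-1-k}\big)=q_k$. For a semivalue, $\Lambda$ is integration against $\mu$. Let $Y^\theta$ be obtained from $Y$ by replacing each $Y_i$ with $e_i$, independently with probability $\theta$. In $Y^{\theta,1}$ feature $a$ is always replaced, and in $Y^{\theta,0}$ it never is. By \cite[Theorem~5]{BCM25}, the index with weights $\theta^{|S|}(1-\theta)^{n-1-|S|}$ equals $\EE[F(Y^{\theta,1})]-\EE[F(Y^{\theta,0})]$. Applying $\Lambda$ gives
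\begin{equation}\label{eq:lambda}
I(a;F)=\Lambda\big(\EE[F(Y^{\theta,1})]-\EE[F(Y^{\theta,0})]\big).
\end{equation}

\subsection{From networks to OBDDs}

Take uniform Boolean features, $e=(1,\ldots,1)$ and $a=n$. Each coordinate of $Y^\theta$ equals $1$ with probability $y=(1+\theta)/2$. The polynomials $\phi_i^t=y^i(1-y)^{t-i}$, for $0\le i\le t$, form a basis of $\mathrm{Pol}_t$.

Let $W$ be a network of depth $\ell$. Suppose that its inputs have distinct labels in $\{0,\ldots,t\}$, that its outputs have distinct labels in $\{0,\ldots,t'\}$, and that $t+2\ell+t'\le n-1$. We define an OBDD $F_W$ by the following rules. It rejects whenever no rule applies.
\begin{enumerate}
\item Read $t$ features. If they spell $1^i0^{t-i}$, go to input $i$ of $W$.
\item For each of the $\ell$ steps of $W$, read two more features. Follow the first edge of the current node on $10$, and its second edge on $01$.
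\item At output $j$, read $t'$ more features. Accept if they spell $1^j0^{t'-j}$ and $\omega_n=1$.
\end{enumerate}
If $W$ has size $\sigma$, then $F_W$ has $O(\sigma+n^2)$ nodes. Under $Y^\theta$, every path of $W$ is followed from its input with the same probability $\psi=(y(1-y))^\ell$. The test $\omega_n=1$ has probability $1$ under $Y^{\theta,1}$ and $\frac12$ under $Y^{\theta,0}$. So \eqref{eq:lambda} becomes
\begin{equation}\label{eq:obdd}
I(n;F_W)=\tfrac12\langle H,W\rangle,\qquad H_{ij}=\Lambda\big(\psi\,\phi_i^t\,\phi_j^{t'}\big).
\end{equation}

\subsection{Semivalues}

Consider a semivalue whose $k$-th moment $\int\theta^kd\mu$ is rational and computable in time $k^{O(1)}$. Let $\rho=0$ if $\mu$ is the point mass at $1$, let $\rho=1$ for any other measure of finite support, and let $\rho=2$ if the support is infinite.

\begin{theorem}\label{th:tri}
Let the features be Boolean and uniformly distributed.
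\begin{itemize}
\item[(a)] On deterministic and decomposable circuits of size $s$, the semivalue can be computed exactly in time $\tO(s\,n^\rho)+n^{O(1)}$.
\item[(b)] Assume the Pair Hypothesis, and let $\rho\ge1$ and $\eps>0$. Then the semivalue cannot be computed in time $\tO(s\,n^{\rho-\eps})+n^{O(1)}$, even on OBDDs.
\end{itemize}
\end{theorem}

\begin{proof}
(a) This is the bottom-up method of \cite{ABBM23}, with the bits counted. If $\rho=0$, two evaluations of $F$ suffice. Otherwise we compute the two expectations in \eqref{eq:lambda} as polynomials in $\theta$. Probabilities are added at disjunctions, multiplied at conjunctions and complemented at negations. Every intermediate polynomial is the probability of a Boolean function of the features. It therefore has degree at most $n$, and its coefficients are multiples of $2^{-n}$ of absolute value at most $2^n$. With fast multiplication, each operation takes time $\tO(n^2)$. Applying $\Lambda$ takes time $n^{O(1)}$.

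If the support is finite, let $\pi$ be the monic polynomial whose roots are the atoms of $\mu$. It is the unique monic polynomial of its degree that is $\mu$-orthogonal to all polynomials of lower degree, so its coefficients are rational. Since $\pi$ vanishes on the support, we may compute in $\QQ[\theta]/(\pi)$. Each intermediate value then has $O(n)$ bits, and each operation takes time $\tO(n)$.

(b) We may assume $\eps<1$. Put $k=\lfloor(n-1)/4\rfloor$ and $L=\lceil n/10\rceil$. Let $w=1$ if $\rho=1$, and $w=k+1$ if $\rho=2$, so that $wL$ is of order $n^\rho$. Use \eqref{eq:obdd} with $t=t'=\ell=k$ and labels $0,\ldots,w-1$. Then $H$ is the Gram matrix of $\phi_0^k,\ldots,\phi_{w-1}^k$ for the measure $\psi\,d\mu$, and $\psi>0$ on $[0,1)$. If $\rho=2$, this measure has infinite support, so $H$ is positive definite. If $\rho=1$, then $\mu$ has an atom in $[0,1)$, where $\phi_0^k>0$, so the single entry of $H$ is positive.

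Let $U,M,V$ be as in Lemma~\ref{le:engine}. By Lemma~\ref{le:binary}, $W=UMV$ is a network of size $\sigma+n^{O(1)}$ and depth at most $2L+n^{\eps/4}+O(\log n)\le k$. Append identity layers to reach depth $k$. The OBDD $F_W$ has size $\tO(\sigma)+n^{O(1)}$, and $2I(n;F_W)=\langle H,UMV\rangle$. Lemma~\ref{le:engine} gives the claim.
\end{proof}

\noindent{\sc Remark.}
Under the Pair Hypothesis, SHAP on OBDDs cannot be reduced to $n^{1-\eps}$ expected values of diagrams of precision $\tO(n)$ by a reduction that spends time $\tO(s)+n^{O(1)}$ per call. This follows from Theorems~\ref{th:upper} and~\ref{th:tri}, and it covers reductions that inspect and rewrite the model.\qed

\subsection{Arbitrary simple indices}

The last proof spends a constant fraction of the features on $U$ and $V$. For an arbitrary simple index this could destroy the rank of $H$. We avoid the problem by moving the large numbers into the data distribution.

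\begin{theorem}\label{th:simple}
Assume the Pair Hypothesis. Consider a simple index whose weights are computable in time $n^{O(1)}$ and whose cut rank satisfies $w\ge n^{\Omega(1)}$. There is no $\eps>0$ such that it can be computed in time $\tO(s\,b\,w\,n^{-\eps})+n^{O(1)}$ on OBDDs with product distributions of precision $b$.
\end{theorem}

\begin{proof}
Decrease $\eps$ so that $\eps<1$ and $w\ge n^\eps$. Let $L=\lfloor b/8\rfloor$ and $\lambda=\lceil\log L\rceil$.

We first show how to insert into $F_W$ a diagonal matrix whose entries are powers $2^h$ with $0\le h<L$. Use $2\lambda$ new features $u_j,u_j'$, for $0\le j<\lambda$, with
$$\PP(Y_{u_j}=0)=\tfrac12,\qquad\PP(Y_{u_j'}=0)=2^{-1-2^j}.$$
At a node with entry $2^h$, the OBDD runs a chain of $\lambda$ tests. It requires $\omega_{u_j}=0$ if bit $j$ of $h$ is $1$, and $\omega_{u_j'}=0$ otherwise. Under $Y^\theta$ the chain is passed with probability
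$$2^h\cdot2^{1-\lambda-2^\lambda}(1-\theta)^\lambda.$$
The factor after $2^h$ is the same for all nodes, and we absorb it into $\psi$.

Now let $U,M,V$ be as in Lemma~\ref{le:engine}, for a matrix $H$ of order at most $n$ that is chosen below. Write $U=U'\Delta U''$, with one inner index for each triple $(i,i',h)$ such that bit $h$ of $U_{ii'}$ is $1$. The $0/1$ matrices $U'$ and $U''$ connect this triple to $i$ and to $i'$, and $\Delta$ is diagonal with entry $2^h$. Factor $V$ in the same way. Lemma~\ref{le:binary}, with $z=n^2L^2$, turns the four $0/1$ matrices into networks of depth $O(\log n)$. Pad $M$ to depth $\lfloor n^{\eps/4}\rfloor$.

We obtain an OBDD of size $\tO(\sigma)+n^{O(1)}$ that satisfies \eqref{eq:obdd} with $W=UMV$. Its middle part uses $k=O(n^{\eps/4})$ features, and $\psi\in\mathrm{Pol}_k$ is nonzero. Both $k$ and $\psi$ depend only on $n$. The input has precision $b$, since $\log\prod_iD_i\le n+2\cdot2^\lambda\le n+4L\le b$.

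It remains to choose $H$. By Example~\ref{ex:ranks}(b), there are $t_0$ and $t'$ with $t_0+t'=n-1$ such that the form $(f,g)\mapsto\Lambda(fg)$ has rank $w$ on $\mathrm{Pol}_{t_0}\times\mathrm{Pol}_{t'}$. In particular $t_0\ge w-1\ge k$. Put $t=t_0-k$. The subspace $\psi\cdot\mathrm{Pol}_t$ has codimension $k$ in $\mathrm{Pol}_{t_0}$, so the matrix $\big(\Lambda(\psi\phi_i^t\phi_j^{t'})\big)_{i,j}$ has rank at least $w-k\ge w/2$. Let $H$ be a maximal nonsingular submatrix, and label the inputs and outputs of $W$ by its rows and columns. The index of our OBDD is $\frac12\langle H,UMV\rangle$, and Lemma~\ref{le:engine} applies.
\end{proof}

\section{Interaction indices}
\label{sec:inter}

For $A\subseteq N$ and a distribution $Q_A$ on the subsets of $N\setminus A$, the interaction index is
$$I(A;F)=\sum_{S\subseteq N\setminus A}Q_A(S)\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\EE[F|S\cup B].$$
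The reductions of \cite{BCM25} use $(n-|A|+1)(|A|+1)$ expected values in the simple case and $2^{|A|}$ in the Bernoulli case. On diagrams, the inner sum adds nothing to the cost.

\begin{theorem}\label{th:inter}
Let $A=A(n)$ be computable in time $n^{O(1)}$. Let $Q_A$ be explicit, with cut rank $w$ and $D\le2^b$, and let $\eps>0$. On ordered weighted diagrams of precision $b$, the index $I(A;F)$ can be computed in time $\tO(s\,b\,w^{1+\eps})+n^{O(1)}$. Under the Pair Hypothesis, it cannot be computed in time $\tO(s\,b\,w\,n^{-\eps})+n^{O(1)}$.
\end{theorem}

\begin{proof}
We have $I(A;F)=J_c(F)$ with $c(S\cup B)=Q_A(S)(-1)^{|A\setminus B|}$. The sign is a product over the features of $A$. Hence each cut matrix of $c$ is the Kronecker product of a cut matrix of $Q_A$ with a matrix of rank one, and $c$ has cut rank $w$. Inserting $C_i^0=-\mathrm{Id}$ and $C_i^1=\mathrm{Id}$ for $i\in A$ shows that $c$ is explicit. Now apply Theorems~\ref{th:upper} and~\ref{th:lower}.
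\end{proof}

A Bernoulli interaction of any order thus costs as much as one expected value. For the Shapley interaction index \cite{GR99}, the argument of Example~\ref{ex:ranks}(c) gives $w=\lfloor(n-|A|)/2\rfloor+1$.

\section{Final remarks}
\label{sec:final}

Under the Pair Hypothesis, the cost of an exact attribution on ordered diagrams is the product of the size of the model, the precision, and the cut rank of the index. In particular, SHAP costs a factor $n^{1-o(1)}$ more than Banzhaf, already for OBDDs under the uniform distribution.

Several cases remain open. Our hard diagrams have size a large polynomial in $n$, so the lower bounds do not cover $s$ close to $n$. They also rely on shared nodes and on exact answers, so they say nothing about decision trees or about approximation to low precision. Finally, for indices that are not simple, our lower bound uses weighted edges without tests, and our upper bound does not handle product gates. We do not know the exact cost of such indices on Boolean OBDDs or on decomposable circuits.

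\begin{thebibliography}{99}
\small

\bibitem{ABHS19} A.~Abboud, K.~Bringmann, D.~Hermelin and D.~Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In \emph{SODA}, 2019.

\bibitem{AHVW16} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams and R.~Williams. Simulating branching programs with edit distance and friends. In \emph{STOC}, 2016.

\bibitem{ABBM23} M.~Arenas, P.~Barcel\'o, L.~Bertossi and M.~Monet. On the complexity of SHAP-score-based explanations: Tractability via knowledge compilation and non-approximability results. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{Ball22} R.~Ballester-Ripoll. Tensor approximation of cooperative games and their semivalues. \emph{Int. J. Approx. Reason.}, 142, 2022.

\bibitem{BCM25} P.~Barcel\'o, R.~Cominetti and M.~Morgado. When is the computation of a feature attribution method tractable? arXiv:2501.02356, 2025.

\bibitem{Beh46} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.

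\bibitem{BW92} C.~H. Bennett and S.~J. Wiesner. Communication via one- and two-particle operators on Einstein--Podolsky--Rosen states. \emph{Phys. Rev. Lett.}, 69, 1992.

\bibitem{CGLRR19} L.~Chen, S.~Goldwasser, K.~Lyu, G.~N. Rothblum and A.~Rubinstein. Fine-grained complexity meets IP${}={}$PSPACE. In \emph{SODA}, 2019.

\bibitem{CLN18} R.~Curticapean, N.~Lindzey and J.~Nederlof. A tight lower bound for counting Hamiltonian cycles via matrix rank. In \emph{SODA}, 2018.

\bibitem{DNW81} P.~Dubey, A.~Neyman and R.~J. Weber. Value theory without efficiency. \emph{Math. Oper. Res.}, 6, 1981.

\bibitem{GIKW17} J.~Gao, R.~Impagliazzo, A.~Kolokolova and R.~Williams. Completeness for first-order properties on sparse structures with algorithmic applications. In \emph{SODA}, 2017.

\bibitem{GR99} M.~Grabisch and M.~Roubens. An axiomatic approach to the concept of interaction among players in cooperative games. \emph{Int. J. Game Theory}, 28, 1999.

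\bibitem{KMMSW22} A.~Karczmarz, T.~Michalak, A.~Mukherjee, P.~Sankowski and P.~Wygocki. Improved feature importance computation for tree models based on the Banzhaf value. In \emph{UAI}, 2022.

\bibitem{Kat26} O.~Katar. Cut rank of coalitional value tensors counts cross-cut Harsanyi interactions. arXiv:2611.41712, 2026.

\bibitem{KPSXZ26} M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue and M.~Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

\bibitem{KZ22} Y.~Kwon and J.~Zou. Beta Shapley: A unified and noise-reduced data valuation framework for machine learning. In \emph{AISTATS}, 2022.

\bibitem{LVW18} A.~Lincoln, V.~Vassilevska Williams and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. In \emph{SODA}, 2018.

\bibitem{LR83} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 23, 1983.

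\bibitem{LL17} S.~M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In \emph{NeurIPS}, 2017.

\bibitem{MBK25} R.~Marzouk, S.~Bassan and G.~Katz. SHAP meets tensor networks: Provably tractable explanations with parallelism. In \emph{NeurIPS}, 2025.

\bibitem{MIT26} MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem{MRSMC26} M.~Mohammadi, G.~Reznikov, P.~Sinitcyn, K.~Muandet and S.~L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.

\bibitem{Nis91} N.~Nisan. Lower bounds for non-commutative computation. In \emph{STOC}, 1991.

\bibitem{OT10} I.~Oseledets and E.~Tyrtyshnikov. TT-cross approximation for multidimensional arrays. \emph{Linear Algebra Appl.}, 432, 2010.

\bibitem{Owen72} G.~Owen. Multilinear extensions of games. \emph{Management Sci.}, 18, 1972.

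\bibitem{Owen77} G.~Owen. Values of games with a priori unions. In \emph{Mathematical Economics and Game Theory}. Springer, 1977.

\bibitem{UM26} G.~Uribarri and A.~Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

\bibitem{VLSS22} G.~Van den Broeck, A.~Lykov, M.~Schleich and D.~Suciu. On the tractability of SHAP explanations. \emph{J. Artif. Intell. Res.}, 74, 2022.

\bibitem{Will25} R.~Williams. Simulating time with square-root space. In \emph{STOC}, 2025.

\end{thebibliography}

\end{document}
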